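\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{remark}[dfn]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The Optimal Convergence Rate for Solving Generalized Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many operator evaluations are needed to solve a generalized inverse mixed variational inequality problem (GIMVIP) governed by an $\alpha$-strongly coupled monotone pair of Lipschitz operators. A sharp threshold on the monotonicity moduli of the two operators decides both whether solutions always exist and whether they can be computed at a cost independent of the dimension. Below the threshold we give an explicit, linearly convergent projection algorithm, modeled on a second-order dynamical system, and prove a matching lower bound for all randomized algorithms. With Lipschitz constants normalized to one and $\alpha$ small, relative accuracy $\varepsilon$ costs $\Theta(\alpha^{-3}\log(1/\varepsilon))$ evaluations if one operator is monotone, and $\Theta(\alpha^{-3/2}\log(1/\varepsilon))$ if both are. The corresponding exponent for ordinary variational inequalities is $1$. A single formula covers these cases together with strongly monotone and hypomonotone operators. For deterministic algorithms, access to exact derivatives does not lower the exponents.
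\end{abstract}

MSC Classification (2020): 47J20, 65K15, 90C60, 37C75.

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $f:K\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. For operators $T,g:H\to H$, the \textbf{generalized inverse mixed variational inequality problem (GIMVIP)} asks for $w^*\in H$ with $T(w^*)\in K$ and
\begin{equation}\label{P}
\ip{g(w^*)}{y-T(w^*)}+f(y)-f(T(w^*))\ge0,\qquad\forall y\in K.
\end{equation}
When $f=0$, the choice $T=I$ gives the ordinary \textbf{variational inequality}. The choice $g=I$ gives the \textbf{inverse variational inequality}, where $T$ is typically the response of a system that can only be observed at chosen inputs \cite{HHL}. The natural cost of a method is therefore the number of times it evaluates the operators.

Write $\Delta w=w-v$ and $\Delta F=F(w)-F(v)$ for any operator $F$. We assume that, for all $w,v\in H$,
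\begin{equation}\label{class}
\begin{gathered}
\|\Delta T\|\le\eta\|\Delta w\|,\qquad \|\Delta g\|\le\beta\|\Delta w\|,\qquad
\ip{\Delta T}{\Delta g}\ge\alpha\|\Delta w\|^2,\\
\ip{\Delta T}{\Delta w}\ge\lambda\|\Delta w\|^2,\qquad
\ip{\Delta g}{\Delta w}\ge\zeta\|\Delta w\|^2 .
\end{gathered}
\end{equation}
Here $\alpha>0$, and the third inequality is called \emph{strong coupled monotonicity}. The moduli $\lambda,\zeta$ may be negative. For instance, $\zeta=-\beta$ asks nothing of $g$ beyond Lipschitz continuity.

Dynamical systems for \eqref{P} are built from the residual
\[
A(w):=T(w)-P_K^{\gamma f}\big(T(w)-\gamma g(w)\big),\qquad\gamma>0,
\]
where $P_K^{\gamma f}$ is the generalized $f$-projection. Tran \cite{Tran2} studied the system $\ddot w+\kappa\dot w+\rho A(w)=0$ and its discretization, and then a third-order system \cite{Tran3}, in search of faster convergence. Both analyses assume $\lambda>0$ and
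\begin{equation}\label{small}
2\lambda+2\gamma\alpha>1+\eta^2+\gamma^2\beta^2 .
\end{equation}
(The condition is printed with $\beta$, but the estimate behind it gives $\beta^2$.) Maximizing over $\gamma$ and using the arithmetic--geometric mean inequality shows that \eqref{small} forces $(\lambda/\eta)^2+(\alpha/(\eta\beta))^2>1$. A similar restriction appears in \cite{HTV}. Another line of work avoids such conditions by using implicit steps. He \cite{He} solves a nonlinear system at every iteration, and the methods for monotone pairs in \cite{ACL,LDT,LMT} use an inverse or a warped resolvent. Their iteration counts do not include the cost of these operations.

This leaves open which problems of the form \eqref{P}--\eqref{class} can be solved by evaluating $T$ and $g$, and what the fastest possible rate is. We answer both questions.

Replacing $T,g,K,f$ by $T/\eta$, $g/\beta$, $K/\eta$, $f(\eta\,\cdot)/(\eta\beta)$ does not change the solutions. It replaces $\lambda,\zeta,\alpha$ by $\lambda/\eta$, $\zeta/\beta$, $\alpha/(\eta\beta)$. \textbf{From now on $\eta=\beta=1$}, $\lambda,\zeta\in[-1,1]$ and $\alpha\in(0,1]$. Let $\cC=\cC(\lambda,\zeta,\alpha)$ be the class of all problems satisfying \eqref{class}. With $x_-=\max\{-x,0\}$, put
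\begin{equation}\label{N}
\begin{gathered}
\theta=\frac{\lambda_-\zeta_-}{\alpha},\qquad
\sigma=\max\{|\lambda|,|\zeta|,\sqrt\alpha\},\qquad
r=\max\Big\{\lambda,\zeta,\frac\alpha\sigma\Big\},\\
N=\frac{\sigma}{\alpha r^2}.
\end{gathered}
\end{equation}
A \emph{query} at $w$ returns $(T(w),g(w))$. Given a starting point $w_0$, an \emph{$\varepsilon$-solution} is a point $w$ with $\|w-w^*\|\le\varepsilon\|w_0-w^*\|$.

\begin{thm}\label{main}
Let $0<\varepsilon\le1/16$.
\begin{enumerate}
\item[(a)] If $\theta<1$, every problem in $\cC$ has exactly one solution. A deterministic algorithm finds an $\varepsilon$-solution with at most $C_\theta N\log(1/\varepsilon)$ queries and generalized projections, where $C_\theta$ depends only on $\theta$.
\item[(b)] Suppose that $\theta<1$ and
\begin{equation}\label{H}
\alpha\le\tfrac1{1600},\qquad\text{and either }\min\{\lambda,\zeta\}\le0\text{ or }\max\{\lambda,\zeta\}\le\tfrac12 .
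\end{equation}
A randomized algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ on every finite-dimensional problem in $\cC$ needs at least $cN\log(1/\varepsilon)$ queries, where $c>0$ is an absolute constant.
\item[(c)] If $\theta\ge1$, some problem in $\cC$ has no solution. Moreover, no number of queries independent of the dimension suffices for the solvable finite-dimensional problems in $\cC$.
\end{enumerate}
\end{thm}

Some condition such as \eqref{H} is needed, since for $\lambda=\zeta=1$ both operators are translations and one query determines them. If either operator is monotone, then $\theta=0$ and the two bounds match up to absolute constants. The main special cases are the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
Assumptions besides strong coupled monotonicity & $N$\\\hline
$T$ monotone, $g$ only Lipschitz & $\alpha^{-3}$\\
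$T$ strongly monotone, $g$ only Lipschitz, as in \cite{Tran2,Tran3} & $\alpha^{-1}\min\{\lambda^{-2},\alpha^{-2}\}$\\
$T$ and $g$ monotone & $\alpha^{-3/2}$\\
$T$ strongly monotone, $g$ monotone & $\alpha^{-1}\min\{\lambda^{-1},\alpha^{-1/2}\}$\\\hline
\end{tabular}
\end{center}

Our contributions can be grouped as follows.
\begin{itemize}
\item We identify the \textbf{sharp solvability threshold} $\lambda_-\zeta_-<\alpha$.
\item We show that the second-order system
\begin{equation}\label{DS}
\ddot w(t)+\frac{d}{dt}\big[(T+\gamma g)(w(t))\big]+\rho A(w(t))=0
\end{equation}
\textbf{converges exponentially} in the setting of \cite{Tran2} without condition \eqref{small}. A discrete counterpart attains the bound in (a).
\item We prove \textbf{matching lower bounds}, which are the main result. They apply to inertial schemes of every order, and they hold already for affine operators.
\item We show that deterministic algorithms gain nothing in the worst case from \textbf{Jacobians or higher derivatives} (Theorem~\ref{jac}).
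\end{itemize}

To our knowledge, the only lower bound previously available for these classes is $\Omega(\alpha^{-1}\log(1/\varepsilon))$, inherited from the case $T=I$; see \cite{ZHZ}. The closest results in spirit concern linear systems accessed through products with a single matrix \cite{DEM,Shamir,Chen}. Here an algorithm may combine two operators, and the new ingredient is the pair constructed in Lemma~\ref{model}. The upper bound joins a particular choice of $\gamma$ to known techniques, which we credit where they are used.

Section~\ref{s2} collects the tools. Section~\ref{s3} treats solvability, Section~\ref{s4} the system \eqref{DS}, and Section~\ref{s5} the algorithm. The lower bounds are proved in Section~\ref{s6}, and Section~\ref{s7} concludes.

\section{Definitions and Preliminaries}\label{s2}

We extend $f$ by $+\infty$ outside $K$, so that \eqref{P} reads $-g(w^*)\in\partial f(T(w^*))$. The generalized projection
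\[
P_K^{\gamma f}(w)=\arg\min_{v\in K}\big\{\gamma f(v)+\tfrac12\|w-v\|^2\big\}
\]
is the resolvent $(I+\gamma\partial f)^{-1}$. Hence it is firmly nonexpansive, and the solutions of \eqref{P} are the zeros of $A$. We also use the standard fact that a strongly monotone Lipschitz operator on $H$ is a bijection with Lipschitz inverse \cite{BC}.

\begin{dfn}
An algorithm is given $H,K,f$, the constants $\lambda,\zeta,\alpha$ and the point $w_0$. It learns about $T$ and $g$ only through queries. Each query point, and the output, is a Borel function of the previous answers and, for a randomized algorithm, of a random seed.
\end{dfn}

\begin{remark}\label{sym}
Let $\tilde f(u)=f^*(-u)$. Then $-g(w)\in\partial f(T(w))$ if and only if $-T(w)\in\partial\tilde f(g(w))$. By Moreau's identity, the resolvent of $\gamma\partial\tilde f$ is $v\mapsto v+\gamma P_K^{f/\gamma}(-v/\gamma)$. Thus $T$ and $g$ can be exchanged at no cost. Since \eqref{N} and \eqref{H} are symmetric in $\lambda,\zeta$, we may assume $\lambda\ge\zeta$ whenever convenient.
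\end{remark}

\noindent\textbf{Notation.} We write $S:=T+\gamma g$.

\medskip
The second inequality below is of the kind underlying the implicit method of \cite{He}.

\begin{lem}\label{basic}
For every problem in $\cC$ and every $\gamma>0$,
\begin{gather}
\|\Delta S\|\ge\max\{\|\Delta T\|,\ 2\sqrt{\gamma\alpha}\,\|\Delta w\|\},\label{exp}\\
\ip{\Delta A}{\Delta S}\ge\|\Delta A\|^2+\gamma\alpha\|\Delta w\|^2.\label{key}
\end{gather}
In particular, \eqref{P} has at most one solution.
\end{lem}

\begin{proof}
Since $\ip{\Delta T}{\Delta g}\ge0$, we have $\|\Delta S\|\ge\|\Delta T\|$. Also $\|\Delta S\|^2\ge4\gamma\ip{\Delta T}{\Delta g}$, which gives \eqref{exp}. The generalized projection maps $T(w)-\gamma g(w)$ to $T(w)-A(w)$. Firm nonexpansiveness therefore gives $\ip{\Delta T-\Delta A}{\Delta A-\gamma\Delta g}\ge0$. Expanding yields \eqref{key}.
\end{proof}

We need the anchored extragradient method of Lee and Kim \cite{LK}, which builds on \cite{YR}. We recall its short proof, valid in any Hilbert space.

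\begin{lem}[\cite{LK}]\label{feg}
Let $F:H\to H$ be monotone and $L$-Lipschitz, with $F(z^*)=0$. For $k\ge0$ set
\begin{equation}\label{FEG}
z_k'=\frac{z_0+kz_k}{k+1}-\frac{k}{k+1}\frac{F(z_k)}L,\qquad
z_{k+1}=\frac{z_0+kz_k}{k+1}-\frac{F(z_k')}L .
\end{equation}
Then $\|F(z_k)\|\le2L\|z_0-z^*\|/k$ for $k\ge1$.
\end{lem}

\begin{proof}
We may take $L=1$ and $z_0=0$. Put $F_k=F(z_k)$, $F'=F(z_k')$ and $D=(k+1)\ip{(k+1)F_{k+1}-kF_k}{F'}$. We have
\[
k(z_{k+1}-z_k)=-z_{k+1}-(k+1)F',\qquad (k+1)(z_{k+1}-z_k)=-z_k-(k+1)F'.
\]
So monotonicity gives $(k+1)\ip{F_{k+1}}{z_{k+1}}-k\ip{F_k}{z_k}\le-D$. Squaring $\|F_{k+1}-F'\|\le\|z_{k+1}-z_k'\|$ gives $(k+1)^2\|F_{k+1}\|^2-k^2\|F_k\|^2\le2D$. Hence $\frac{k^2}2\|F_k\|^2+k\ip{F_k}{z_k}$ is nonincreasing, and it vanishes at $k=0$. It follows that $\frac k2\|F_k\|^2\le-\ip{F_k}{z_k}\le-\ip{F_k}{z^*}$.
\end{proof}

\section{The existence and uniqueness of solutions}\label{s3}

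A larger $\gamma$ improves \eqref{key} but can make $S$ less monotone. The following choice keeps the loss of monotonicity below the expansion guaranteed by \eqref{exp}.

\begin{lem}\label{gamma}
Let $\lambda\ge\zeta$ and $\theta<1$. Put
\[
\gamma=\frac r\sigma,\qquad\delta=\frac{1-\sqrt\theta}2,\qquad
\ell=\begin{cases}r,&r=\lambda,\\2r,&r>\lambda.\end{cases}
\]
Then $\gamma\le1$, $\ell\le2$, and
\begin{equation}\label{S}
\ell\|\Delta w\|\le\|\Delta S\|\le2\|\Delta w\|,\qquad
\ip{\Delta S}{\Delta w}\ge-(1-\delta)\ell\|\Delta w\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $r\le\sigma\le1$, so $\gamma\le1$, $\ell\le2$ and $S$ is $2$-Lipschitz. Since $\gamma|\zeta|\le r$, we have $\ip{\Delta S}{\Delta w}\ge(\lambda-r)\|\Delta w\|^2$.

If $r=\lambda$, then $S$ is monotone and $\|\Delta S\|\ge\|\Delta T\|\ge r\|\Delta w\|$.

Otherwise $r=\alpha/\sigma$. Then $\gamma\alpha=r^2$, and \eqref{exp} gives $\|\Delta S\|\ge2r\|\Delta w\|$. As $(1-\delta)\ell=(1+\sqrt\theta)r$, it remains to check that $\lambda_-\le\sqrt\theta\,r$. This is clear if $\lambda\ge0$. If $\lambda<0$, then $\lambda_-\le\zeta_-$, so $\lambda_-^2\le\theta\alpha$ and $\sigma=\max\{\zeta_-,\sqrt\alpha\}$. Thus $\lambda_-\sigma=\max\{\theta\alpha,\lambda_-\sqrt\alpha\}\le\sqrt\theta\,\alpha$.
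\end{proof}

\begin{thm}\label{exist}
Every problem in $\cC$ has a solution if and only if $\theta<1$. In the setting of Lemma~\ref{gamma}, the operator $S$ is a bijection of $H$.
\end{thm}

\begin{proof}
Let $\theta<1$ and $\lambda\ge\zeta$, and put $Q=S/\ell$. By \eqref{S}, $I+Q$ is Lipschitz and $\delta$-strongly monotone, so it has a Lipschitz inverse $J$. Since $\|\Delta Q\|\ge\|\Delta w\|$,
\[
\ip{\Delta Q}{\Delta w+\Delta Q}\ge\tfrac12\|\Delta w+\Delta Q\|^2 .
\]
Thus $Q\circ J$ is strongly monotone and Lipschitz, hence bijective, and so is $S$. By \eqref{key} and \eqref{S}, $A\circ S^{-1}$ is nonexpansive and $(\gamma\alpha/4)$-strongly monotone. It therefore has a zero, and so does $A$.

Now let $\theta\ge1$, that is, $\lambda,\zeta<0$ and $\lambda\zeta\ge\alpha$. For any linear isometry $V$ and unit vector $e_1$, the problem
\begin{equation}\label{shift}
K=H,\qquad f=0,\qquad T(w)=|\lambda|Vw,\qquad g(w)=|\zeta|(Vw-e_1)
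\end{equation}
belongs to $\cC$ and is equivalent to $Vw=e_1$. It has no solution when $V$ is the right shift on square-summable sequences and $e_1$ is the first basis vector.
\end{proof}

\section{Exponential convergence}\label{s4}

The damping in \eqref{DS} is an operator version of the Hessian-driven damping of \cite{AABR}. As in that paper, a change of variables removes the derivative of the operator. With $y=\dot w+S(w)$, the system becomes
\begin{equation}\label{DS1}
\dot w=y-S(w),\qquad\dot y=-\rho A(w).
\end{equation}
The right-hand side is globally Lipschitz, so all initial data give a unique global $C^1$ solution. Both $S(w(\cdot))$ and $\dot w$ are locally Lipschitz, and \eqref{DS} holds almost everywhere.

\begin{thm}\label{cont}
Let $\gamma>0$ satisfy $s:=\lambda+\gamma\zeta>0$, and let $0<\rho\le s/2$. Put $y^*=S(w^*)$ and $E(t)=\|y(t)-y^*\|^2+\|\dot w(t)\|^2$. Then every trajectory of \eqref{DS} satisfies
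\[
\|w(t)-w^*\|^2\le\frac{2E(0)}{s^2}\exp\Big(-\frac{\rho\gamma\alpha}{(1+\gamma)^2}\,t\Big).
\]
\end{thm}

\begin{proof}
One of $\lambda,\zeta$ is positive, so $\theta=0$ and $w^*$ exists. Since $S$ is $s$-strongly monotone, $\ip{\frac d{dt}S(w)}{\dot w}\ge s\|\dot w\|^2$ almost everywhere. By \eqref{key},
\begin{align*}
\tfrac12\dot E&\le-\rho\ip{A(w)}{S(w)-y^*}-2\rho\ip{A(w)}{\dot w}-s\|\dot w\|^2\\
&\le-\rho\gamma\alpha\|w-w^*\|^2-\rho\|A(w)+\dot w\|^2-(s-\rho)\|\dot w\|^2\\
&\le-\rho\big(\gamma\alpha\|w-w^*\|^2+\|\dot w\|^2\big).
\end{align*}
Moreover, $E\le2(1+\gamma)^2\|w-w^*\|^2+3\|\dot w\|^2$ and $(1+\gamma)^2\ge4\gamma\alpha$. Hence $\dot E\le-\rho\gamma\alpha(1+\gamma)^{-2}E$. Finally, $s^2\|w-w^*\|^2\le\|S(w)-y^*\|^2\le2E$.
\end{proof}

\begin{remark}
If $\lambda>0$ and $g$ is only Lipschitz, take $\gamma=\lambda/2$ and $\rho=\lambda/4$. Then $\|w(t)-w^*\|=O(e^{-\alpha\lambda^2t/36})$ for every $\alpha>0$.
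\end{remark}

\section{Discrete System with Linear Convergence Rate}\label{s5}

In this section $\theta<1$ and $\lambda\ge\zeta$, and $\gamma,\delta,\ell$ are those of Lemma~\ref{gamma}. The first equation of \eqref{DS1} moves $S(w)$ towards $y$. We replace it by a finite procedure that does so even when $S$ is not monotone. The procedure consists of relaxed inexact proximal steps, in the spirit of \cite{SS,CP}.

\medskip
\noindent\textbf{Procedure $\mathcal R(w,y)$.} Put
\[
Q(u)=\frac{S(u)-y}\ell,\qquad k=\Big\lceil\frac{40}{\ell\delta^2}\Big\rceil,\qquad
m=\Big\lceil\frac{50}{\delta^2}\log\frac8\delta\Big\rceil,\qquad x_0=w.
\]
For $j=0,\dots,m$, let $u_j$ be the result of $k$ steps of \eqref{FEG} applied to $F(u)=u+Q(u)-x_j$, with $L=4/\ell$ and $z_0=x_j$. Then set $x_{j+1}=x_j-\frac\delta2Q(u_j)$. Return $u_m$.

\begin{lem}\label{inner}
The procedure uses $O(r^{-1}\delta^{-4}\log(2/\delta))$ queries, and its output $u$ satisfies $\|S(u)-y\|\le\frac14\|S(w)-y\|$.
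\end{lem}

\begin{proof}
It uses at most $(m+1)(2k+1)$ queries. Let $\bar u=S^{-1}(y)$. By \eqref{S}, for every $u$,
\begin{equation}\label{Q}
\|u-\bar u\|\le\|Q(u)\|,\qquad\ip{Q(u)}{u+Q(u)-\bar u}\ge\delta\|Q(u)\|^2 .
\end{equation}
Fix $j$ and write $x=x_j$. The operator $F$ is strongly monotone and $(4/\ell)$-Lipschitz. Its zero $z^*$ satisfies $z^*+Q(z^*)=x$, so \eqref{Q} gives $\|x-z^*\|\le\|x-\bar u\|/\delta$. Put $v=Q(u_j)$ and $d=u_j+v-x$. Lemma~\ref{feg} gives $\|d\|\le\frac\delta5\|x-\bar u\|$.

By the first part of \eqref{Q}, $\|x-\bar u\|\le2\|v\|+\|d\|$. Hence $\|x-\bar u\|\le\frac52\|v\|$ and $\|d\|\le\frac\delta2\|v\|$. The second part of \eqref{Q} now gives
\begin{equation}\label{v}
\ip v{x-\bar u}\ge\tfrac\delta2\|v\|^2 .
\end{equation}
Therefore
\[
\|x_{j+1}-\bar u\|^2\le\|x-\bar u\|^2-\tfrac{\delta^2}4\|v\|^2\le\big(1-\tfrac{\delta^2}{25}\big)\|x-\bar u\|^2 .
\]
Using \eqref{v} with $j=m$, and then \eqref{Q}, we obtain
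\[
\|Q(u_m)\|\le\tfrac2\delta e^{-m\delta^2/50}\|w-\bar u\|\le\tfrac14\|Q(w)\|.\qedhere
\]
\end{proof}

The discrete counterpart of \eqref{DS1} is
\begin{equation}\label{alg}
y_0=S(w_0),\qquad y_{n+1}=y_n-A(w_n),\qquad w_{n+1}=\mathcal R(w_n,y_{n+1}).
\end{equation}
With $S^{-1}(y_{n+1})$ in place of $\mathcal R$, this would be an implicit method of the type in \cite{He}. Keeping $y_n$ as a separate variable, as in relative-error Douglas--Rachford splitting \cite{EY}, lets us fix the inner accuracy once and for all.

\begin{thm}\label{upper}
Let $M=\lceil2/(\gamma\alpha)\rceil$ and $\bar w_n=\frac1M\sum_{j=n}^{n+M-1}w_j$. The iterates of \eqref{alg} satisfy
\[
\max\Big\{\|\bar w_n-w^*\|,\ \frac\ell{\sqrt5}\|w_n-w^*\|\Big\}\le\Big(1-\frac{\gamma\alpha}4\Big)^{n/2}\|w_0-w^*\|.
\]
Consequently, Theorem~\ref{main}(a) holds with $C_\theta=O(\delta^{-4}\log(2/\delta))$.
\end{thm}

\begin{proof}
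Put $y^*=S(w^*)$, $A_n=A(w_n)$, $e_n=y_n-S(w_n)$ and $E_n=\|y_n-y^*\|^2+4\|e_n\|^2$. By \eqref{key},
\begin{align*}
\|y_{n+1}-y^*\|^2&\le\|y_n-y^*\|^2-2\gamma\alpha\|w_n-w^*\|^2-\|A_n\|^2-2\ip{A_n}{e_n}\\
&\le\|y_n-y^*\|^2-2\gamma\alpha\|w_n-w^*\|^2-\tfrac12\|A_n\|^2+2\|e_n\|^2 .
\end{align*}
By Lemma~\ref{inner}, $4\|e_{n+1}\|^2\le\frac14\|e_n-A_n\|^2\le\frac12\|e_n\|^2+\frac12\|A_n\|^2$. Adding the two estimates gives
\begin{equation}\label{E}
E_{n+1}\le E_n-2\gamma\alpha\|w_n-w^*\|^2-\tfrac32\|e_n\|^2 .
\end{equation}
Since $E_n\le8\|w_n-w^*\|^2+6\|e_n\|^2$ and $\gamma\alpha\le1$, we get $E_{n+1}\le(1-\gamma\alpha/4)E_n$. Also $E_0\le4\|w_0-w^*\|^2$.

The bound on $w_n$ follows from $\ell^2\|w_n-w^*\|^2\le\|y_n-y^*-e_n\|^2\le\frac54E_n$. Summing \eqref{E} and using convexity gives $\|\bar w_n-w^*\|^2\le E_n/(2\gamma\alpha M)\le E_n/4$, which is the bound on $\bar w_n$.

Thus $O((\gamma\alpha)^{-1}\log(1/\varepsilon))$ iterations produce an $\varepsilon$-solution. Each uses one generalized projection and one call of $\mathcal R$. Since $1/(\gamma\alpha r)=N$, Lemma~\ref{inner} completes the proof.
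\end{proof}

\section{Optimality of the Convergence Rate}\label{s6}

We first construct two commuting matrices whose joint Krylov spaces approach a solution very slowly. They act by multiplication by two rational functions on the unit circle. Inside the disc, these functions have a single common pole, at distance $O(\mu)$ from $1$. The second function has a zero at distance $O(a\mu)$ from $-1$. The product of these two distances bounds the rate, by an argument of Bernstein--Walsh type.

\begin{lem}\label{model}
Let $0<\mu\le1$, $0<a\le\mu/24$ and $n\ge0$. There are a Euclidean space $H_0$, commuting linear maps $T_0,G_0$ of norm at most $1$, and a nonzero $w^\circ\in H_0$ with the following properties.
\begin{enumerate}
\item[(i)] For all $w\in H_0$,
\[
\ip{T_0w}w\ge\max\{\mu\|w\|^2,\|T_0w\|^2\},\qquad\ip{T_0w}{G_0w}\ge a\|w\|^2.
\]
\item[(ii)] If $b_0=G_0w^\circ$ and $\cK_j=\operatorname{span}\{T_0^iG_0^kb_0:i+k\le j\}$, then
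\[
\dist(w^\circ,\cK_n)\ge(1-11a\mu^2)^{n+1}\|w^\circ\|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Define rational functions of $z\in\mathbb C$ by
\[
x=\frac23\Big(\frac1z-z\Big),\qquad q=\frac{3+2z}{2-z},\qquad
\phi=\frac{\mu(1-x)}{\mu-x},\qquad\psi=\frac{a\mu+xq/6}{\mu-x}.
\]

\emph{Step 1: values on the circle.} For $|z|=1$ we have $x=\mathrm i\xi$, where $\xi=-\frac43\operatorname{Im}z$, and $|q|\le5$. Direct computation gives
\[
\re\phi=\frac{\mu^2+\mu\xi^2}{\mu^2+\xi^2},\qquad
|\phi|^2=\frac{\mu^2+\mu^2\xi^2}{\mu^2+\xi^2},\qquad|\psi|\le a+\frac56 .
\]
Since $1+x=(1+2z)(2-z)/(3z)$, we have $(1+x)q=z^{-1}+\frac83+\frac43z$. Its imaginary part is $\frac13\operatorname{Im}z=-\xi/4$. Hence $\re[x(1+x)q]=\xi^2/4$, and
\[
\re(\bar\phi\psi)=\frac{\mu\re[(1+x)(a\mu+xq/6)]}{\mu^2+\xi^2}=\frac{a\mu^2+\mu\xi^2/24}{\mu^2+\xi^2}.
\]
On the unit circle, therefore,
\begin{equation}\label{symb}
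|\phi|\le1,\quad|\psi|\le1,\quad\re\phi\ge\max\{\mu,|\phi|^2\},\quad\re(\bar\phi\psi)\ge a .
\end{equation}

\emph{Step 2: the pole and the zero.} The roots of $\mu-x=(2z^2+3\mu z-2)/(3z)$ are $p\in(0,1)$ and $-1/p$. Both $\phi$ and $\psi$ are regular at $0$. So their only possible singularity in the closed disc is a simple pole at $p$. For $0<u\le1$ we have
\[
x(u)\ge\tfrac43(1-u),\qquad q(-u)\ge\tfrac13 .
\]
The first inequality and $x(p)=\mu$ give $1-p\le\frac34\mu$.

At $z=-u$ the denominator of $\psi$ is positive and its numerator is $a\mu-x(u)q(-u)/6$. The numerator is positive at $u=1$ and tends to $-\infty$ as $u\downarrow0$. Hence $\psi(-d)=0$ for some $d\in(0,1)$, and the two inequalities give $1-d\le\frac{27}2a\mu$. The Blaschke factor $B(z)=(z-p)/(1-pz)$ thus satisfies
\begin{equation}\label{B}
|B(-d)|=1-\frac{(1-p)(1-d)}{1+pd}\ge1-11a\mu^2 .
\end{equation}

\emph{Step 3: the distance.} Let $\omega(z)=1/(z+d)$, and let $P$ be a linear combination of the functions $\phi^i\psi^{k+1}\omega$ with $i+k\le n$. The zero of $\psi$ cancels the pole of $\omega$, so $B^{n+1}P$ is holomorphic near the closed disc. By the residue theorem,
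\[
\frac1{2\pi\mathrm i}\oint_{|z|=1}B^{n+1}(\omega-P)\,\frac{dz}{1+zd}=\frac{B(-d)^{n+1}}{1-d^2}.
\]
Let $\|\cdot\|_2$ be the $L^2$ norm for normalized arc length. On the circle $|B|=1$ and $|1+zd|^{-1}=|\omega|$, and $\|\omega\|_2^2=(1-d^2)^{-1}$. The Cauchy--Schwarz inequality and \eqref{B} give
\begin{equation}\label{L2}
\|\omega-P\|_2\ge(1-11a\mu^2)^{n+1}\|\omega\|_2 .
\end{equation}

\emph{Step 4: finite dimension.} The Gram matrix of $\omega$ and the functions $\phi^i\psi^{k+1}\omega$, $i+k\le n$, is the mean of a continuous matrix-valued function on the circle. It therefore lies in the convex hull of the compact range of that function. So there are finitely many nodes $z_1,\dots,z_m$ on the circle and weights $\pi_j>0$ that reproduce this Gram matrix.

Let $H_0=\mathbb C^m$ with the real inner product $\sum_j\pi_j\re(\bar u_jv_j)$. Let $T_0$ and $G_0$ multiply the $j$th coordinate by $\phi(z_j)$ and $\psi(z_j)$, and let $w^\circ=(\omega(z_j))_j$. Then \eqref{symb} gives (i) and \eqref{L2} gives (ii).
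\end{proof}

We call a problem \emph{affine} if $H$ is finite-dimensional, $f=0$, $K$ is a subspace, $T$ is linear and $g(w)=Gw-b$. It asks for $Tw\in K$ and $Gw-b\in K^\perp$. The next lemma passes from Krylov spaces to arbitrary algorithms. It uses the random rotation idea of \cite{Chewi,DEM,Shamir}, and we prove it in the form needed here.

\begin{lem}\label{rot}
Consider an affine problem in $\cC$ on $\R^m$ with solution $w^*$, and let $\Pi$ be the orthogonal projector onto $K$. Let $V_0\subset\dots\subset V_n$ be $\Pi$-invariant subspaces with $b\in V_0$ and $TV_j+GV_j\subset V_{j+1}$ for $j<n$.

Then for every randomized algorithm making at most $n$ queries, there is an affine problem in $\cC$ whose solution has norm $\|w^*\|$ and on which the error is at least $\dist(w^*,V_n)/\sqrt2$ with probability at least $9/10$. Its linear parts are orthogonally equivalent to a direct sum of copies of $(T,G)$.
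\end{lem}

\begin{proof}
Let $k=20m(n+1)$ and $\bar H=\R^{m\times k}$ with the Frobenius norm. The maps $T,G,\Pi$ act on $\bar H$ by left multiplication. Put $\bar K=\Pi\bar H$ and $\bar b=be_1^\top$. Let $U$ be Haar distributed on the group of orthogonal maps of $\bar H$ that commute with $\Pi$. The problem with the set $\bar K$ and the operators
\[
X\mapsto U^{-1}TUX,\qquad X\mapsto U^{-1}(GUX-\bar b)
\]
belongs to $\cC$ and has the solution $X^*=U^{-1}(w^*e_1^\top)$. By Fubini's theorem, it suffices to prove the probability bound over $U$ for each fixed seed.

We generate $U$ while the algorithm runs. At any moment $U$ has been determined on a $\Pi$-invariant subspace $\mathcal X$, with image $\mathcal Y$. Given the past, the rest of $U$ is uniform among the isometries $\mathcal X^\perp\to\mathcal Y^\perp$ commuting with $\Pi$. Two operations are needed.
\begin{itemize}
\item To determine $UX$, draw a fresh standard Gaussian matrix $\Xi$. If the component of $\Pi X$ in $\mathcal X^\perp$ is nonzero, map its direction to that of the component of $\Pi\Xi$ in $\mathcal Y^\perp$. Do the same with $I-\Pi$. This adds at most $\Pi\Xi$ and $(I-\Pi)\Xi$ to $\mathcal Y$.
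\item To determine $U^{-1}Y$, exchange the roles of $\mathcal X$ and $\mathcal Y$ and use independent randomness. This adds $\Pi Y$ and $(I-\Pi)Y$ to $\mathcal Y$.
\end{itemize}
By invariance of the Haar and Gaussian measures, these operations sample the correct conditional laws.

First determine $U^{-1}\bar b$. At the $j$th query $X_j$, determine $UX_j$ using a Gaussian matrix $\Xi_j$, and then determine $U^{-1}TUX_j$ and $U^{-1}GUX_j$. For the output $\hat X$, determine $U\hat X$ using $\Xi_{n+1}$.

Let $W\subset\R^k$ be the span of all rows of $\Xi_1,\dots,\Xi_{n+1}$. Let $\mathcal Z$ be the space of matrices with rows in $W$; it is invariant under left multiplication. By induction, $\mathcal Y\subset V_je_1^\top+\mathcal Z$ after $j$ queries. Hence $U\hat X\in ve_1^\top+\mathcal Z$ for some $v\in V_n$. Multiplying on the right by the projector $P_{W^\perp}$ gives
\[
\|\hat X-X^*\|\ge\|v-w^*\|\,\|P_{W^\perp}e_1\| .
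\]
The law of $W$ is rotation invariant and $\dim W\le m(n+1)$, so $\mathbb E\|P_We_1\|^2\le1/20$. By Markov's inequality, $\|P_{W^\perp}e_1\|^2\ge1/2$ with probability at least $9/10$.
\end{proof}

\begin{thm}\label{lower}
Assume $\theta<1$ and \eqref{H}, and let $w_0=0$ and $C_*=6\cdot10^4$. For every randomized algorithm making at most $n$ queries, there is a finite-dimensional problem in $\cC$ with affine operators and $w^*\ne0$ on which, with probability at least $9/10$, the output $\hat w$ satisfies
\[
\|\hat w-w^*\|>\tfrac14e^{-C_*n/N}\|w^*\| .
\]
\end{thm}

\begin{proof}
By Remark~\ref{sym} we may assume $\lambda\ge\zeta$, so that $\sigma=\max\{\lambda,-\zeta,\sqrt\alpha\}$. If $\sigma\ne-\zeta$, then $r=\sigma=\max\{\lambda,\sqrt\alpha\}$ and $N=1/(\alpha r)$. We apply Lemma~\ref{model} in three cases.

\emph{Case 1: $\sigma=-\zeta$.} Take $a=\alpha/\sigma$ and $\mu=\min\{1,24r\}$. Since $a\le r$ and $a\le\sqrt\alpha\le1/40$, we have $a\le\mu/24$. Also $a\mu^2\le576/N$. Put
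\[
K=H=H_0,\qquad T=T_0,\qquad G=\sigma G_0,\qquad b=\sigma b_0 .
\]
This problem is in $\cC$, because $\mu\ge r\ge\lambda$, $\|G\|\le\sigma=-\zeta$ and $\sigma a=\alpha$. Its solution is $w^*=w^\circ$.

\emph{Case 2: $\sigma\ne-\zeta$ and $r\le1/40$.} Here $g$ may have to be strongly monotone, so we use the constraint to hide $G_0$. Take $\mu=40r$ and $a=64\alpha/\mu$. Since $\alpha\le r^2$, we have $a\le\mu/25$. Also $a\mu^2=2560/N$. On $H=H_0\times H_0$, with $D=T_0/2$, put
\begin{gather*}
T(u,v)=(u,Dv),\qquad G(u,v)=\tfrac12\big(u-2Dv,\ Dv+\tfrac\mu8G_0v\big),\\
b=\big(0,\tfrac\mu{16}b_0\big),\qquad K=\{(u,u):u\in H_0\}.
\end{gather*}
Both maps have norm at most $1$, and $T$ is $(\mu/2)$-strongly monotone. For $w=(u,v)$ put $e=u-Dv$, so that $\|w\|^2\le2(\|e\|^2+\|v\|^2)$. Lemma~\ref{model}(i) gives $\ip{Dv}v-\|Dv\|^2\ge\frac\mu4\|v\|^2$. Therefore
\begin{align*}
2\ip{Gw}w&=\|e\|^2+\ip{Dv}v-\|Dv\|^2+\tfrac\mu8\ip{G_0v}v\\
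&\ge\|e\|^2+\tfrac\mu8\|v\|^2\ge2r\|w\|^2,\\
2\ip{Tw}{Gw}&=\|e\|^2+\tfrac\mu{16}\ip{T_0v}{G_0v}\ge\|e\|^2+4\alpha\|v\|^2\ge2\alpha\|w\|^2 .
\end{align*}
Since $r\ge\lambda\ge\zeta$, the problem is in $\cC$. Its solution is $w^*=(Dw^\circ,w^\circ)$, because $Tw^*\in K$ and $Gw^*-b=\frac12(-Dw^\circ,Dw^\circ)\in K^\perp$.

\emph{Case 3: $\sigma\ne-\zeta$ and $r>1/40$.} Take $\mu=1$ and $a=10\alpha$. Then $T_0=I$ and $a\mu^2\le400/N$. On $H=H_0\times H_0$ let
\[
R_\vartheta(u,v)=(u\cos\vartheta-v\sin\vartheta,\ u\sin\vartheta+v\cos\vartheta).
\]
Choose $\vartheta=0$ if $\zeta\le0$, and $\vartheta=\pi/4$ otherwise. Put
\begin{gather*}
T=R_\vartheta,\qquad G=\big(\tfrac9{10}R_{-\pi/2}+\tfrac1{10}(G_0\oplus G_0)\big)R_\vartheta,\\
b=\tfrac1{10}(b_0,0),\qquad K=H_0\times\{0\}.
\end{gather*}
Both maps have norm at most $1$, and $\ip{Tw}{Gw}\ge\alpha\|w\|^2$. For $\vartheta=0$, $T=I$ and $G$ is monotone. For $\vartheta=\pi/4$, both maps are $\frac12$-strongly monotone, since $\frac9{10\sqrt2}-\frac1{10}>\frac12$. By \eqref{H}, the problem is in $\cC$. Its solution is $w^*=R_{-\vartheta}(w^\circ,0)$.

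\emph{Conclusion.} Take $V_j=\cK_j$ in Case 1 and $V_j=\cK_j\times\cK_j$ in Cases 2 and 3. These spaces satisfy the hypotheses of Lemma~\ref{rot}. In every case,
\[
\dist(w^*,V_n)\ge\dist(w^\circ,\cK_n),\qquad\|w^*\|\le\tfrac{\sqrt5}2\|w^\circ\|,\qquad a\mu^2\le\frac{2560}N .
\]
Since $11a\mu^2\le\frac12$, we have $(1-11a\mu^2)^{n+1}\ge\frac12e^{-22a\mu^2n}$. Lemmas~\ref{model} and~\ref{rot} now bound the error from below by $10^{-1/2}e^{-C_*n/N}\|w^*\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) follows from Lemma~\ref{basic} and Theorems~\ref{exist} and~\ref{upper}. For (b), Theorem~\ref{lower} forces
\[
n\ge\frac N{C_*}\log\frac1{4\varepsilon}\ge\frac N{2C_*}\log\frac1\varepsilon .
\]
The first claim of (c) is contained in Theorem~\ref{exist}. For the second, fix $n$ and take \eqref{shift} with the cyclic shift of $\R^{n+2}$. Its solution is $e_{n+2}$. Apply Lemma~\ref{rot} with $V_j=\operatorname{span}\{e_1,\dots,e_{j+1}\}$ and $w_0=0$. After $n$ queries, the relative error is at least $1/\sqrt2$ with probability at least $9/10$.
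\end{proof}

An affine problem is determined by one value and one Jacobian. One might therefore suspect that the exponents come from withholding derivatives. For deterministic algorithms, including those of Newton type, this is not so.

\begin{thm}\label{jac}
Let $\theta<1$, $\alpha<1/1600$, $\max\{\lambda,\zeta\}<1/2$ and $w_0=0$. Consider a deterministic algorithm whose $n$ queries return the values and all derivatives of $T$ and $g$. There is a finite-dimensional problem in $\cC$, with $C^\infty$ operators and $w^*\ne0$, on which
\[
\|\hat w-w^*\|>\tfrac14e^{-2C_*n/N}\|w^*\| .
\]
\end{thm}

\begin{proof}
Assume $\lambda\ge\zeta$. Increase $\lambda,\zeta,\alpha$ by the same small amount to get $\lambda',\zeta',\alpha'$ that still satisfy the hypotheses and have $N'\ge N/2$. Choose $c\in(0,1)$ with $c\lambda'>\lambda$, $c\zeta'>\zeta$ and $c^2\alpha'>\alpha$. Call a linear pair \emph{admissible} if it satisfies \eqref{class} with the primed constants. Because of the strict inequalities, there is $\nu>0$ such that $(c\tilde T,c\tilde g)$ satisfies \eqref{class} whenever the following holds: for all $w,v$, some admissible pair $(T',G')$ satisfies
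\begin{equation}\label{near}
\|\Delta\tilde T-T'\Delta w\|\le\nu\|\Delta w\|,\qquad\|\Delta\tilde g-G'\Delta w\|\le\nu\|\Delta w\| .
\end{equation}

Simulate the algorithm using values only. At a query $x$, report the values $cT(x)$ and $cg(x)$, both Jacobians as $cI$, and all higher derivatives as zero. Apply Theorem~\ref{lower}, with the primed constants, to this simulation. We obtain an affine problem $(T,G,b,K)$ on which the claimed error bound holds. It remains to make the reported answers true.

In all three cases of that proof, $T$ is $\alpha'$-strongly monotone, so $(T,I)$ is admissible. The conditions \eqref{class} are convex in each operator separately. Hence the segments from $(I,I)$ to $(T,I)$ and from $(T,I)$ to $(T,G)$ consist of admissible pairs. Parametrize them by a smooth path $(T_\tau,G_\tau)$, equal to $(I,I)$ for $\tau\le-1$ and to $(T,G)$ for $\tau\ge0$. Let $\Lambda>0$ be a Lipschitz constant for both components.

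Let $x_1,x_2,\dots$ be the distinct points among the queries and $w^*$. Take disjoint balls of a small radius $R$ around them. In the $j$th ball put $\tau(w)=(\nu/\Lambda)\log(\|w-x_j\|/R)$ and
\[
\tilde T(w)=T(x_j)+T_{\tau(w)}(w-x_j),\qquad\tilde g(w)=g(x_j)+G_{\tau(w)}(w-x_j).
\]
Outside the balls, and at their centers, let $\tilde T=T$ and $\tilde g=g$. These operators are smooth. Near $x_j$ they are the translations $T(x_j)+w-x_j$ and $g(x_j)+w-x_j$.

We verify \eqref{near}. Suppose that neither $w$ nor $v$ lies in a ball other than the $j$th. Then the displayed formulas hold at both points. Let $r_1=\|w-x_j\|\ge r_2=\|v-x_j\|$. If $r_2>0$, then
\[
\|\Delta\tilde T-T_{\tau(w)}\Delta w\|=\|(T_{\tau(w)}-T_{\tau(v)})(v-x_j)\|\le\nu r_2\log\frac{r_1}{r_2}\le\nu\|\Delta w\| .
\]
If $r_2=0$, the left-hand side vanishes. The same estimate holds for $\tilde g$ with $G_{\tau(w)}$. If $w$ and $v$ lie in different balls, take $(T',G')=(T,G)$. Both errors in \eqref{near} are then at most $4R$, while $\|\Delta w\|$ stays bounded away from zero as $R\to0$. So \eqref{near} holds for small $R$.

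The problem with data $(c\tilde T,c\tilde g,K)$ is thus in $\cC$. It has the same solution $w^*$, and it returns exactly the simulated answers.
\end{proof}

\section{Conclusion}\label{s7}

For GIMVIPs with a strongly coupled monotone Lipschitz pair, the inequality $\lambda_-\zeta_-<\alpha$ characterizes both solvability and dimension-free computability. Under it, and in the range \eqref{H}, the optimal number of evaluations is of order $N\log(1/\varepsilon)$, and the explicit scheme \eqref{alg} attains it. In the setting of \cite{Tran2}, with \eqref{small} removed and the original constants restored, this number is of order
\[
\frac{\eta\beta}\alpha\,\min\Big\{\frac\eta\lambda,\frac{\eta\beta}\alpha\Big\}^2\log\frac1\varepsilon .
\]
No explicit discretization of a dynamical system of any order can improve on it by more than a constant factor, uniformly in the dimension.

Three questions are not settled here: the sharp growth of $C_\theta$ as $\theta\uparrow1$, the complexity of randomized algorithms with access to Jacobians, and the optimal sublinear rates when $\alpha=0$.

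\end{document}
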